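# Muon Converges to a Matrix Median: Exact Error Floor and Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for Muon contain a noise term that no learning rate removes. Sato, Naganuma and Iiduka bound it by $\mathcal O(\sqrt{(1-\beta)r_1\sigma^2/b})$, where $b$ is the batch size and $r_1$ is the rank of the momentum error. We compute the true floor under additive gradient noise. Muon drives the gradient to minus the nuclear-norm median of its momentum noise. For nondegenerate noise this median is $\mathcal O(1/b)$, and for isotropic noise we give its leading coefficient for every matrix shape. On $n\times n$ matrices, the worst-case leading term is $\Theta((1-\beta)n\sigma/(b\sqrt{r_0}))$, where $r_0$ is the effective rank of a single sample's noise. Low-rank samples are therefore the hardest case. On Gaussian covariance estimation, Muon converges to a Marchenko–Pastur median, with a bias $(n+1)/2$ times that of sign descent at large batch sizes. These results give the asymptotically exact batch size needed for a prescribed accuracy, with and without Nesterov momentum.

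## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its gradient momentum. The polar factor is nonlinear, so an unbiased gradient need not produce an unbiased step. At fixed batch size and momentum, an error can remain however small the learning rate is. We call this error the *floor*.

Sato et al. (2025) bound the floor by $Y/\sqrt b$, with $Y\asymp\sqrt{(1-\beta)r_1\sigma^2}$. Here $\beta$ is the momentum, $\sigma^2$ is the gradient variance, and $r_1$ is the largest rank of the difference between the momentum and the true gradient. They derive the lower estimate $9Y^2/(4\epsilon^2)$ for the critical batch size at accuracy $\epsilon$. This suggests that the required batch size grows like $\epsilon^{-2}$, that low rank reduces it, and that Nesterov momentum multiplies it by $(1+\sqrt2\beta)^2/2$.

All three predictions come from an upper bound. We test how far they can be improved by computing the floor itself. Our contributions are the following.

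- **The limit of Muon (Theorem 3.1).** For additive noise and any smooth loss of superlinear growth, the gradient approaches the minimizers of $G\mapsto\mathbb E\|G+Z\|_*$, where $Z$ is the stationary momentum noise.

- **An exact formula (Theorem 3.2).** For isotropic sample noise $\Xi\in\mathbb R^{m\times n}$, the limiting gradient is
$$\frac{\chi}{b}\cdot\frac{mn}{\sigma^2}\,\mathbb E\big[p\|\Xi\|_{\rm F}^2\,\Xi+q\,\Xi\Xi^\top\Xi\big]+o(1/b).$$
The factor $\chi\asymp1-\beta$ depends only on the momentum rule, and $p,q$ depend only on the shape.

- **Matching bounds in the rank (Theorem 3.3).** Among isotropic noise laws of effective rank $r_0$, the largest leading term of the floor is
$$\Theta\Big(\frac{(1-\beta)\,n\sigma}{b}\sqrt{\frac{n}{m\,r_0}}\Big).$$

- **A Gaussian example (Theorem 3.4).** When estimating the covariance $I_n$, Muon converges to $\mu I_n$, where $\mu$ is the median eigenvalue of a weighted sample covariance. The bound of Sato et al. is attained at $b\asymp(1-\beta)n$. For large batches, $1-\mu\sim\chi(n+1)/(3b)$.

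- **The required batch size (Section 4).** It is of order $1/\epsilon$. Nesterov momentum multiplies it by a factor that is about $1.51$ at $\beta=0.95$ and tends to $1$ as $\beta\to1$.

## 2 Preliminaries

### 2.1 Notation and definitions

The parameter is $W\in\mathbb R^{m\times n}$ with $m\ge n$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The mean of $b$ stochastic gradients at step $t$ is $\nabla f_{\mathcal S_t}(W_t)$.

**Algorithm 1 (Muon).** Fix $\eta>0$, $\beta\in[0,1)$, $W_0$, and $M_{-1}=0$. For $t=0,1,\dots$:

1. Set $M_t=\beta M_{t-1}+(1-\beta)\nabla f_{\mathcal S_t}(W_t)$.
2. Set $C_t=\beta M_t+(1-\beta)\nabla f_{\mathcal S_t}(W_t)$ with Nesterov momentum, and $C_t=M_t$ without it.
3. Set $W_{t+1}=W_t-\eta O_t$, where $O_t=\operatorname{polar}(C_t)$.

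We use only $\|O_t\|_{\rm op}\le1$ and $\langle C_t,O_t\rangle=\|C_t\|_*$, so the convention at singular matrices does not matter.

Unrolling gives $C_t=\sum_{j=0}^tw_j\nabla f_{\mathcal S_{t-j}}(W_{t-j})$. Without Nesterov momentum, $w_j=(1-\beta)\beta^j$. Nesterov momentum merges the first two weights, so that $w_0=1-\beta^2$ and $w_j=(1-\beta)\beta^{j+1}$ for $j\ge1$. Put
$$S_k:=\sum_{j\ge0}w_j^k,\qquad \chi:=S_3/S_2 .$$
For both variants,
$$S_1=1,\qquad\sum_{j\ge H}w_j\le\beta^H,\qquad \tfrac12(1-\beta)\le S_2\le\chi\le w_0=\max_jw_j\le2(1-\beta).\tag{1}$$

The floor is
$$\mathcal E(b):=\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_* .$$

### 2.2 Assumptions

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz in the Frobenius norm, and $f(W)/\|W\|_{\rm F}\to\infty$ as $\|W\|_{\rm F}\to\infty$.

**Assumption 2.2.** The stochastic gradients are $\nabla f(W_t)+\Xi_{t,i}$, where the $\Xi_{t,i}$ are independent copies of a centered matrix $\Xi$ with $\sigma^2:=\mathbb E\|\Xi\|_{\rm F}^2<\infty$.

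These imply the smoothness and variance assumptions of Sato et al., and they allow nonconvex $f$. The large-batch expansion needs one more condition.

**Assumption 2.3.** $\mathbb E\|\Xi\|_{\rm F}^4<\infty$, the covariance of $\Xi$ is positive definite, and the sum of some number of independent copies of $\Xi$ has a density.

We call $\Xi$ *isotropic* if $\mathbb E\langle A,\Xi\rangle^2=\tau^2\|A\|_{\rm F}^2$ for all $A$, where $\tau^2=\sigma^2/(mn)$. This constrains only the covariance. The *effective rank* of $\Xi$ is
$$r_0:=\sigma^4\big/\mathbb E\|\Xi^\top\Xi\|_{\rm F}^2\ \le n .$$
If $\|\Xi\|_{\rm F}$ is constant and $\Xi$ has $r$ equal nonzero singular values, then $r_0=r$.

## 3 Analysis of Muon's error floor

### 3.1 The limit of the gradient

Let $\bar\Xi_0,\bar\Xi_1,\dots$ be independent batch means of the noise, and define
$$Z:=\sum_{j\ge0}w_j\bar\Xi_j,\qquad\Phi(G):=\mathbb E\|G+Z\|_*,\qquad\mathcal B:=\operatorname{argmin}\Phi .$$
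Jensen's inequality gives $\Phi(G)\ge\|G\|_*$, so $\mathcal B$ is nonempty and compact. The following theorem is proved in Appendix B.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $B\in\mathcal B$. Put $f_B:=f-\langle B,\cdot\rangle$ and $\zeta:=\sqrt{n\sigma^2/b}$. For all integers $T,H\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\Phi(\nabla f(W_t))-\Phi(B)\big]\le\frac{f_B(W_0)-\inf f_B}{\eta T}+\frac{2(\|\nabla f(W_0)\|_*+\zeta)}{(1-\beta)T}+2nL\eta\Big(H+\frac1{1-\beta}\Big)+2\beta^H\zeta.\tag{2}$$
*Consequently,*
$$\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{dist}(\nabla f(W_t),\mathcal B)=0,
\qquad
\min_{B\in\mathcal B}\|B\|_*\le\mathcal E(b)\le\max_{B\in\mathcal B}\|B\|_* .$$

**Interpretation of the limit.** Muon finds stationary points of the tilted loss $f_B$. The tilt depends on the noise, the batch size and the momentum, and is the same for every loss.

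The resulting lower bounds constrain guarantees at every learning rate. Replacing $f$ by the smoother loss $f(a\,\cdot)/a$, with $a<1$, amounts to replacing $\eta$ by $a\eta$. Hence no bound valid for all $L$-smooth losses can fall below $\min_{\mathcal B}\|B\|_*$ as $T\to\infty$.

### 3.2 The floor at large batch sizes

For $n\ge2$, let $s,s'$ be two singular values of a standard Gaussian $m\times n$ matrix, chosen uniformly without replacement. Define
$$h:=\frac{\mathbb E[2ss'/(s+s')]}{\mathbb E[s]} .$$
This number lies between an absolute positive constant and $1$, and $h\to4/5$ as $m=n\to\infty$. These facts and the next theorem are proved in Appendix C.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold.*

*(i) There is a matrix $V$, depending only on the law of $\Xi$, such that uniformly over $B\in\mathcal B$,*
$$B=\frac\chi bV+\mathcal O(b^{-3/2}\log^2b)\qquad(b\to\infty).$$
*In particular, $b\,\mathcal E(b)\to\chi\|V\|_*$. The implied constant may depend on $\beta$ and on the law of $\Xi$.*

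*(ii) If $\Xi$ is isotropic, then*
$$V=\tau^{-2}\,\mathbb E\big[p\|\Xi\|_{\rm F}^2\,\Xi+q\,\Xi\Xi^\top\Xi\big].$$
*For $n\ge2$,*
$$p=\frac{1}{2(m+2)(n+2)}\Big(1-\frac{(m+n+1)h}{m-1}\Big),\qquad q=\frac{h}{2(m-1)}+2p .$$
*For $n=1$, the two moments coincide and $p+q=1/(2(m+2))$.*

Normalized SGD with momentum is Muon applied to the flattened $mn\times1$ parameter, so Theorem 3.2 also gives its coefficient $V_{\rm NSGD}$.

**Corollary 3.1.** *In Theorem 3.2(ii), suppose that $\Xi$ almost surely has $r$ equal nonzero singular values. Then*
$$V=2(mn+2)\Big(p+\frac qr\Big)V_{\rm NSGD}.$$
*As $m=n\to\infty$, the multiplier is $(\frac45+o(1))\frac nr-\frac35$.*

This follows from $\Xi\Xi^\top\Xi=\|\Xi\|_{\rm F}^2\,\Xi/r$. For isotropic rank-one noise, Muon at batch size $b$ thus has the leading-order bias of normalized SGD at batch size about $5b/(4n)$.

### 3.3 Dependence on the rank

The next theorem is also proved in Appendix C.

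**Theorem 3.3.** *Let $m\ge n\ge2$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) Every isotropic noise law satisfying Assumption 2.3 has*
$$\|V\|_*\le n\sigma\sqrt{\frac{n}{m\,r_0}} .$$

*(ii) For every $\sigma>0$ and $r\in\{1,\dots,n\}$, there is such a law with $cr\le r_0\le Cr$ and*
$$\|V\|_*\ge c\,n\sigma\sqrt{\frac{n}{m\,r_0}} .$$
*It is obtained by centering a random matrix of rank at most $3r$.*

**Interpretation of the two ranks.** The rank $r_1$ of Sato et al. describes the accumulated momentum error. It equals $n$ for all these laws once $b$ is large, because the batch noise then has a density. At fixed $\sigma$, the laws also have the same covariance. Nevertheless, their floors differ by a factor of order $\sqrt n$. The floor depends on the rank of an individual sample, and its worst case decreases as that rank grows.

### 3.4 Batch sizes comparable to the width

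Consider covariance estimation:
$$f(W)=\tfrac12\mathbb E\|W-\boldsymbol x\boldsymbol x^\top\|_{\rm F}^2,\qquad\boldsymbol x\sim\mathcal N(0,I_n).\tag{3}$$
The minimizer is $I_n$ and the condition number is $1$. The noise is $\Xi=I_n-\boldsymbol x\boldsymbol x^\top$, with $\sigma^2=n(n+1)$. Let
$$\Sigma:=I_n-Z=\sum_{j\ge0}\frac{w_j}b\sum_{i=1}^b\boldsymbol x_{j,i}\boldsymbol x_{j,i}^\top .$$
The following theorem is proved in Appendix D.

**Theorem 3.4.** *Consider Muon on (3), with or without Nesterov momentum.*

*(i) The expected eigenvalue distribution of $\Sigma$ has a unique median $\mu_{n,b}$, and $\mathcal B=\{(\mu_{n,b}-1)I_n\}$. Thus $W_t\to\mu_{n,b}I_n$ in the sense of Theorem 3.1, and $\mathcal E(b)=n|1-\mu_{n,b}|$.*

*(ii) For all $n$ and $b$, we have $\mu_{n,b}\le4\beta^{\lfloor n/(4b)\rfloor}$, with $0^0=1$. If $\beta=0$ and $b\le n/2$, then $\mu_{n,b}=0$.*

*(iii) For fixed $n$ and $\beta$,*
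$$\mu_{n,b}=1-\frac{\chi(n+1)}{3b}+\mathcal O(b^{-3/2}\log^2b).$$

*(iv) Let $n,b\to\infty$ with $n/b\to y\in(0,\infty)$. Every limit point of $\mu_{n,b}$ is a median of the limiting eigenvalue law of $\Sigma$, which is the Marchenko–Pastur law when $\beta=0$. Every such median equals*
$$1-\frac{\chi y}3+\mathcal O\big((\chi y)^{3/2}\big),$$
*with an absolute implied constant.*

**Comparison with the upper bound.** If $b\le(1-\beta)n/16$, part (ii) gives $\mu_{n,b}\le4e^{-3}<1/5$. Muon then loses most of the solution even when it starts at the minimizer. At $b=\lfloor(1-\beta)n/16\rfloor\ge1$, both $\mathcal E(b)$ and the bound $Y/\sqrt b$ are of order $n$, so that bound is attained. Part (iv) shows that the faster $1/b$ law already holds when $b$ is a large constant multiple of $(1-\beta)n$.

**Comparison with sign descent.** On (3), entrywise sign descent with the same momentum splits into scalar problems. The off-diagonal noise is symmetric, and each diagonal entry is the case $n=1$. Its limit is therefore $\mu_{1,b}I_n$, with relative bias asymptotic to $2\chi/(3b)$ at every width. By part (iii), Muon's bias is larger by the factor $(n+1)/2$. At $\beta=0$ and $b=\lfloor n/2\rfloor$, sign descent has relative error $\mathcal O(1/n)$, while Muon converges to the zero matrix.

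## 4 Analysis of Muon's critical batch size

The bound of Sato et al. certifies accuracy $\epsilon$ only for $b>Y^2/\epsilon^2$, and their critical batch size estimate is $9/4$ times this threshold. We compute the threshold for the actual floor:
$$b_\epsilon:=\min\{b':\ \mathcal E(b)<\epsilon\text{ for all }b\ge b'\}.$$
Throughout this section, Assumptions 2.1–2.3 hold, $V\ne0$, and the problem and $\beta$ are fixed.

### 4.1 The batch size needed for a given accuracy

**Proposition 4.1.** *As $\epsilon\to0$, we have $b_\epsilon\sim\chi\|V\|_*/\epsilon$, with $\chi$ as in Table 1.*

*Proof.* The asymptotic follows from $b\,\mathcal E(b)\to\chi\|V\|_*>0$. Without Nesterov momentum, $S_k=(1-\beta)^k/(1-\beta^k)$. Merging the first two weights adds $2\beta(1-\beta)^2$ to $S_2$ and $3\beta(1+\beta)(1-\beta)^3$ to $S_3$. ∎

**Table 1.** Thresholds from the upper bound and from the exact floor.

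| | $Y^2/\epsilon^2$ (Sato et al.) | $\chi$ in $b_\epsilon\sim\chi\lVert V\rVert_*/\epsilon$ |
|---|---|---|
| w/o Nesterov | $8(1-\beta)r_1\sigma^2/\epsilon^2$ | $\chi_0:=\dfrac{1-\beta^2}{1+\beta+\beta^2}$ |
| w/ Nesterov | $4(1-\beta)(1+\sqrt2\beta)^2r_1\sigma^2/\epsilon^2$ | $\chi_0\,\dfrac{1+3\beta(1+\beta)(1-\beta^3)}{1+2\beta(1-\beta^2)}$ |
| Ratio at $\beta=0.95$ | $2.75$ | $1.51$ |
| Ratio as $\beta\to1$ | $2.91$ | $1$ |

The ratio between the variants depends only on $\beta$, as Sato et al. predict, but it is a different function of $\beta$. For square matrices and isotropic noise, Theorem 3.3 gives the worst-case order
$$b_\epsilon\asymp\frac{(1-\beta)\,n\sigma}{\sqrt{r_0}\,\epsilon}.$$

### 4.2 Cost of training above the threshold

At its critical batch size, the bound of Sato et al. gives a stochastic first-order oracle (SFO) complexity $Tb=\mathcal O(\epsilon^{-4})$. Up to a logarithm, the same cost is available down to $b_\epsilon$.

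**Proposition 4.2.** *Fix $\alpha>0$. For all small $\epsilon$ and all $(1+\alpha)b_\epsilon\le b\le\epsilon^{-2}$, there are $\eta$ and $T$ such that*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le\epsilon,\qquad Tb=\mathcal O\big(\epsilon^{-4}\log(1/\epsilon)\big),$$
*with a constant independent of $b$ and $\epsilon$.*

*Proof.* By Proposition 4.1, $\chi\|V\|_*/b\le(1-\alpha')\epsilon$ for a fixed $\alpha'>0$. Apply inequality (5) of Appendix C with $\rho=c_1\epsilon\sqrt b$ for a small constant $c_1$. This choice is admissible because $b^{-1}\lesssim\epsilon\le b^{-1/2}$. It then suffices to make the right side of (2) at most $c_2\epsilon^2\sqrt b$ for a small constant $c_2$. This holds for
$$H=\lceil C\log(1/\epsilon)\rceil,\qquad\eta=c_3\epsilon^2\sqrt b/H,\qquad T=\lceil C/(\eta\epsilon^2\sqrt b)\rceil,$$
with $c_3$ small and $C$ large. ∎

## 5 Related Works

The descent argument behind Theorem 3.1 follows Cutkosky and Mehta (2020), Pethick et al. (2025) and Sato et al. (2025). We apply it to a tilted loss and keep the noise inside the norm. Hübler et al. (2026), Zhang and Lin (2026) and Tao et al. (2026) prove tight worst-case complexities for Muon under moment conditions of order at most two. They tune the momentum or batch size to the target accuracy. Theorem 3.3 shows that the covariance does not determine the floor at fixed hyperparameters.

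The bias of sign methods is well known (Karimireddy et al., 2019). Dereich and Jentzen (2024) show that Adam converges to a zero of a modified vector field. The closest result for Muon is the scalar nonconvergence example of Do, Dereich and Jentzen, restated by Li and Tan (2026, Lemma C.7), which uses a nonzero third moment. For $m=n=1$, Theorem 3.2 reduces to the classical expansion of the median of a sum (Haldane, 1942; Hall, 1980). To our knowledge, the matrix formula, its growth with the width and its sharp dependence on the sample rank are new.

Xie (2026) identifies Muon's linear mean response under Gaussian noise, whereas our formula comes from the cubic response. Paquette et al. (2026) find a crossover in Muon's dynamics when the effective batch size is comparable to the width. Beneventano et al. (2026) define a critical batch size through a one-step signal-to-noise comparison. The calculation in Theorem 3.4(iv) is a free Edgeworth expansion of the kind developed by Chistyakov and Götze (2013). We prove the case we need directly.

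## 6 Conclusion

Under additive noise, Muon's floor is the size of a nuclear-norm median. The bound of Sato et al. is attained on a Gaussian problem at $b\asymp(1-\beta)n$. For each nondegenerate noise law, it improves to $\mathcal O(1/b)$ at large batch sizes. For isotropic noise we determined the leading coefficient and its worst case, which grows with the width and decreases with the sample rank.

The analysis has three limitations. First, it uses exact polar factors, no weight decay, and a noise law that does not depend on $W$. Second, Theorems 3.2 and 3.3 concern $b\to\infty$ for a fixed law, and we control batch sizes comparable to the width only in example (3). Third, we locate the threshold $b_\epsilon$ and bound the cost above it, but we do not identify the exact minimizer of the SFO complexity.

## Appendix A. Tools for the proofs

Here $\Xi$ may take values in any Euclidean space. Let $N$ be a centered Gaussian with the same covariance as $\Xi$, and let $\phi$ be its density. Define
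$$\mathcal Ku:=\mathbb E\,\nabla^3u[\Xi,\Xi,\Xi],\qquad\theta:=\sqrt{S_2/b},\qquad v_j:=w_j/\sqrt{S_2},\qquad\gamma:=\sum_jv_j^3,\qquad\delta_b:=\frac{\log^2b}b .$$
Note that $\theta\gamma/\sqrt b=\chi/b$.

We use the Edgeworth expansion in total variation (Bhattacharya and Ranga Rao, 1976, Theorem 19.5, with four moments). Under Assumption 2.3, it implies that the law of $\sqrt b\,\bar\Xi_j$ is within $\mathcal O(1/b)$ in total variation of the signed density $\phi-\mathcal K\phi/(6\sqrt b)$.

**Lemma A.1.** *Let Assumption 2.3 hold, let $F$ be bounded and measurable, and put $\bar F(G):=\mathbb EF(G+N)$. Uniformly in $G$,*
$$\mathbb EF(G+Z/\theta)=\bar F(G)+\frac{\gamma}{6\sqrt b}\mathcal K\bar F(G)+\mathcal O(\delta_b).$$

*Proof.* We have $Z/\theta=\sum_jv_j\sqrt b\,\bar\Xi_j$, where zero weights are omitted. Choose $H=\mathcal O(\log b)$ with $\sum_{j\ge H}v_j\le1/b$. Let $\phi_j$ be the density of $v_jN$. By scaling, the law of the $j$th summand is within $\mathcal O(1/b)$ of $\phi_j-v_j^3\mathcal K\phi_j/(6\sqrt b)$. The correction term has $L^1$ norm $\mathcal O(b^{-1/2})$, uniformly in $j$.

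Convolve these expansions for $j<H$. The remainders and the terms with at least two corrections have total mass $\mathcal O(H^2/b)$. Since $\mathcal K$ commutes with convolution, the other terms sum to
$$\tilde\phi-\frac{\sum_{j<H}v_j^3}{6\sqrt b}\,\mathcal K\tilde\phi,$$
where $\tilde\phi$ is the density of $(\sum_{j<H}v_j^2)^{1/2}N$. This is within $\mathcal O(1/b)$ in $L^1$ of $\phi-\gamma\mathcal K\phi/(6\sqrt b)$.

The summands with $j\ge H$ form an independent shift of expected norm $\mathcal O(1/b)$, which changes this smooth function by $\mathcal O(1/b)$ in $L^1$. Integrating $F(G+\cdot)$ proves the lemma. ∎

**Lemma A.2.** *If $\Xi$ is a polynomial in a standard Gaussian vector and has positive definite covariance, then Assumption 2.3 holds.*

*Proof.* The partial derivatives of the polynomial, taken over all points, span the target space. Otherwise some nonzero linear functional of $\Xi$ would be constant. The sum of sufficiently many copies is therefore a polynomial map whose derivative is onto at one point, and hence almost everywhere. This sum has a density. ∎

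## Appendix B. Proof of Theorem 3.1

Write $G_t=\nabla f(W_t)$, and let $\bar\Xi_t$ be the batch noise at step $t$. For $t<0$, set $G_t=G_0$ and let $\bar\Xi_t$ be further independent copies. Smoothness and $\|O_t\|_{\rm F}\le\sqrt n$ give $\|G_t-G_u\|_*\le nL\eta|t-u|$. Also $\mathbb E\|\bar\Xi_t\|_*\le\zeta$.

Let $Z_t=\sum_{j\ge0}w_j\bar\Xi_{t-j}$, which has the law of $Z$, and let
$$D_t:=C_t-G_t-Z_t=\sum_{j\ge0}w_j(G_{t-j}-G_t)-\sum_{j>t}w_j(G_0+\bar\Xi_{t-j}).$$
By (1),
$$\mathbb E\|D_t\|_*\le\frac{\beta nL\eta}{1-\beta}+\beta^{t+1}(\|G_0\|_*+\zeta).$$
The two properties of $O_t$ give
$$\langle G_t-B,O_t\rangle=\|C_t\|_*-\langle B+Z_t+D_t,O_t\rangle\ge\|G_t+Z_t\|_*-\|B+Z_t\|_*-2\|D_t\|_* .\tag{4}$$

Next we decouple $G_t$ from $Z_t$. Form $Z_t'$ by replacing the terms with $j\ge H$ by fresh copies. Then $Z_t'$ has the law of $Z$, is independent of $G_{t-H+1}$, and satisfies $\mathbb E\|Z_t-Z_t'\|_*\le2\beta^H\zeta$. Since $\Phi$ is $1$-Lipschitz in the nuclear norm,
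$$\mathbb E\|G_t+Z_t\|_*\ge\mathbb E\Phi(G_t)-2nL\eta(H-1)-2\beta^H\zeta .$$
Take expectations in (4) and insert the result into
$$f_B(W_{t+1})\le f_B(W_t)-\eta\langle G_t-B,O_t\rangle+\tfrac12nL\eta^2 .$$
Summing over $t$ gives (2). Assumption 2.1 ensures that $\inf f_B>-\infty$.

Finally, continuity and $\Phi(G)\ge\|G\|_*$ imply that for every $\delta>0$ there is a finite $C_\delta$ with
$$\operatorname{dist}(G,\mathcal B)\le\delta+C_\delta(\Phi(G)-\min\Phi)\quad\text{for all }G .$$
Combine this with (2), and let $T\to\infty$, $\eta\to0$, $H\to\infty$ and $\delta\to0$, in this order. ∎

## Appendix C. Proofs for large batch sizes

### C.1 Proof of Theorem 3.2(i)

Let $\Psi(G)=\mathbb E\|G+N\|_*$. This function is smooth and even, and $\nabla\Psi(G)=\mathbb E\operatorname{polar}(G+N)$ has bounded derivatives of every order.

The Hessian of $\Psi$ is positive definite everywhere. Indeed, for $A\ne0$ and any $X$, the function $t\mapsto\|X+tA\|_*$ is convex and not affine. Its second derivative is thus a nonzero positive measure, and it is integrated against a positive density. Define
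$$V:=-\tfrac16\,\nabla^2\Psi(0)^{-1}\,\mathcal K\nabla\Psi(0),\qquad G_\circ:=\gamma V/\sqrt b .$$

The matrix $P(G):=\mathbb E\operatorname{polar}(G+Z/\theta)$ is a subgradient of $\Phi$ at $\theta G$. By Lemma A.1,
$$P(G)=\nabla\Psi(G)+\frac{\gamma}{6\sqrt b}\mathcal K\nabla\Psi(G)+\mathcal O(\delta_b).$$
The sum of the first two terms is $\mathcal O(1/b)$ at $G_\circ$. For large $b$, it is also strongly monotone on the unit ball around $G_\circ$, with a constant independent of $b$. Hence there are $c,C>0$ such that
$$\langle P(G_\circ+\rho U),U\rangle\ge c\rho\qquad\text{whenever }\|U\|_{\rm F}=1\text{ and }C\delta_b\le\rho\le1 .$$
Apply the subgradient inequality at $\theta(G_\circ+\rho U)$ along the ray with direction $U$. Since $\theta G_\circ=\chi V/b$, we obtain, for every $G$,
$$\Big\|G-\frac\chi bV\Big\|_{\rm F}\le\theta\rho+\frac{\Phi(G)-\min\Phi}{c\rho}\qquad(C\delta_b\le\rho\le1).\tag{5}$$
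Taking $G\in\mathcal B$ and $\rho=C\delta_b$ proves the expansion. The limit of $b\,\mathcal E(b)$ follows from Theorem 3.1. ∎

### C.2 Proof of Theorem 3.2(ii)

By scaling, assume $\tau=1$, so that $N$ is standard Gaussian. Put $d=mn$, $k=m+n+1$ and $\psi=\mathbb E\|N\|_*$.

The function $\Psi$ is invariant under left and right orthogonal transformations. Its Taylor terms are therefore symmetric polynomials in the squared singular values. With $P_1(G)=\|G\|_{\rm F}^4$ and $P_2(G)=\|G^\top G\|_{\rm F}^2$, we can write
$$\Psi(G)=\psi+a\Big(\tfrac12\|G\|_{\rm F}^2-\tfrac p4P_1(G)-\tfrac q4P_2(G)\Big)+\mathcal O(\|G\|_{\rm F}^6)$$
for some $a>0$, $p$ and $q$. Then
$$\nabla\Psi(G)=a\big(G-p\|G\|_{\rm F}^2G-qGG^\top G\big)+\mathcal O(\|G\|_{\rm F}^5),$$
so $V$ has the stated form. It remains to compute $p$ and $q$.

**Derivatives of $\Psi$.** Let $P_i(\partial)$ be the differential operator obtained by replacing each entry of $G$ with the corresponding partial derivative. Differentiating the Gaussian density gives $ad=\Delta\Psi(0)=\mathbb E\langle\operatorname{polar}(N),N\rangle=\psi$, and
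$$P_1(\partial)\Psi(0)=\mathbb E\langle\operatorname{polar}(N),(\|N\|_{\rm F}^2-d-2)N\rangle=-\psi,$$
$$P_2(\partial)\Psi(0)=\mathbb E\langle\operatorname{polar}(N),NN^\top N-kN\rangle=\mathbb E\sum_is_i^3-k\psi .$$
The first line uses the independence of the norm and direction of $N$, together with $\mathbb E\|N\|_{\rm F}^3=(d+1)\mathbb E\|N\|_{\rm F}$.

The singular values $s_i$ of $N$ have joint density
$$\varrho\propto\prod_is_i^{m-n}e^{-s_i^2/2}\prod_{i<j}|s_i^2-s_j^2| .$$
The integral of $\sum_i\partial_i(s_i^2\varrho)$ vanishes. Using $\frac{s_i^3-s_j^3}{s_i^2-s_j^2}=s_i+s_j-\frac{s_is_j}{s_i+s_j}$, we get
$$\mathbb E\sum_is_i^3=(m+n)\psi-\mathbb E\sum_{i<j}\frac{2s_is_j}{s_i+s_j}=\Big(m+n-\frac{(n-1)h}2\Big)\psi .\tag{6}$$

**Derivatives of the polynomials.** Each $P_i$ pairs the row indices of its four factors and also pairs their column indices. The two pairings are equal for $P_1$ and different for $P_2$. The number $P_i(\partial)P_j$ is a sum over the 24 matchings of the factors. A matching contributes $m^2$ or $m$ according to whether the row pairings agree, multiplied by $n^2$ or $n$ according to whether the column pairings agree. Each of the six permutations of the three possible pairings occurs four times. Thus
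$$P_1(\partial)P_1=8d(d+2),\qquad P_1(\partial)P_2=P_2(\partial)P_1=8dk,\qquad P_2(\partial)P_2=4d(d+k+2).$$

**Solving for $p$ and $q$.** Applying both operators to the Taylor expansion yields
$$2(d+2)p+2kq=1,\qquad 2kp+(d+k+2)q=1+\frac{(n-1)h}2 .$$
For $n=1$, the first equation gives $p+q=1/(2(m+2))$. For $n\ge2$, subtract the equations and use $d+2-k=(m-1)(n-1)$ to get $q-2p=h/(2(m-1))$. Substituting this into the first equation gives $p$. ∎

**Size of $h$.** The harmonic mean is at most the arithmetic mean, so $h\le1$. Cauchy–Binet gives $\mathbb E[s^2s'^2]=m(m-1)$. By Cauchy–Schwarz,
$$m^2(m-1)^2\le\mathbb E\Big[\frac{ss'}{s+s'}\Big]\cdot2\,\mathbb E\|N\|_{\rm op}^7 .$$
Since $\mathbb E\|N\|_{\rm op}^7=\mathcal O(m^{7/2})$ and $\mathbb E s\le\sqrt m$, the number $h$ is bounded below by an absolute constant. For $m=n\to\infty$, the quarter-circle law gives $\mathbb Es^3/\mathbb Es\sim8n/5$, so (6) gives $h\to4/5$.

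### C.3 Proof of Theorem 3.3

With $D=(m+2)(n+2)$, the coefficients satisfy
$$Dp=\frac12-\frac{hk}{2(m-1)},\qquad Dq=1+\frac{h(d+2)}{2(m-1)} .\tag{7}$$

**(i)** Since $h\le1$ and $k/(m-1)\le5$, we have
$$|p|\le\frac2D\le\frac1{2m},\qquad 0<q\le\frac m{2(m-1)(m+2)}\le\frac1{2m} .$$
Let $\|A\|_{\rm F}=1$. Isotropy gives $\mathbb E\|\Xi^\top A\|_{\rm F}^2=n\tau^2$, so
$$\mathbb E\langle A,\Xi\Xi^\top\Xi\rangle=\mathbb E\langle\Xi^\top A,\Xi^\top\Xi\rangle\le\tau\sigma^2\sqrt{n/r_0}.\tag{8}$$
The same bound holds for $\mathbb E[\|\Xi\|_{\rm F}^2\langle A,\Xi\rangle]$, because $\|\Xi\|_{\rm F}^4\le n\|\Xi^\top\Xi\|_{\rm F}^2$. Therefore
$$\|V\|_*\le\sqrt n\,\|V\|_{\rm F}\le\frac{n\sigma^2}{m\tau\sqrt{r_0}}=n\sigma\sqrt{\frac n{mr_0}} .$$

**(ii)** By scaling, it suffices to treat $\sigma^2=2mn$. Take independent standard Gaussian vectors $\boldsymbol x,\boldsymbol u,\boldsymbol v\in\mathbb R^n$ and $\boldsymbol z\in\mathbb R^{m-n}$. Put
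$$X=\boldsymbol x\boldsymbol x^\top-I_n,\qquad K=\frac{\boldsymbol u\boldsymbol v^\top-\boldsymbol v\boldsymbol u^\top}{\sqrt2},\qquad
\Xi_1=\begin{pmatrix}X+K\\ \sqrt2\,\boldsymbol z\boldsymbol x^\top\end{pmatrix},\qquad J=\begin{pmatrix}I_n\\0\end{pmatrix}.$$
The symmetric part, the antisymmetric part and the lower block are uncorrelated. Each has covariance twice the identity on its subspace. Hence $\Xi_1$ is isotropic with $\tau^2=2$, and $\Xi_1+J$ has rank at most three.

In the third moments, terms odd in $K$ or $\boldsymbol z$ vanish by symmetry. Terms with two factors $K$ and one factor $X$ vanish by independence. We also have $\mathbb E\|\boldsymbol x\|^2\boldsymbol x\boldsymbol x^\top=(n+2)I_n$ and $\mathbb E\|\boldsymbol x\|^4\boldsymbol x\boldsymbol x^\top=(n+2)(n+4)I_n$. It follows that
$$\mathbb E\|\Xi_1\|_{\rm F}^2\,\Xi_1=t_1J,\qquad t_1=4(m+1),$$
$$\mathbb E\,\Xi_1\Xi_1^\top\Xi_1=t_2J,\qquad t_2=n^2+3n+4+2(m-n)(n+1).$$
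Since $t_2\ge mn+2m+4$, we have $t_2\ge t_1$ and $t_2\ge D/4$. By (7),
$$pt_1+qt_2\ge\frac{h(d+2-k)t_2}{2(m-1)D}\ge\frac{h(n-1)}8 .$$

Let $\Xi$ be $r^{-1/2}$ times the sum of $r$ independent copies of $\Xi_1$. It is isotropic and satisfies Assumption 2.3 by Lemma A.2. Third moments scale by $r^{-1/2}$, so
$$\|V\|_*=\frac{n(pt_1+qt_2)}{2\sqrt r}\ge\frac{hn^2}{32\sqrt r}=\frac h{32\sqrt2}\,n\sigma\sqrt{\frac n{mr}} .$$

It remains to show $r_0\asymp r$. The entries of $\Xi_1$ have bounded fourth moments, so $\mathbb EP_2(\Xi_1)\le\mathbb E\|\Xi_1\|_{\rm F}^4=\mathcal O(\sigma^4)$. Inequality (8) with $A=J/\sqrt n$ gives $\mathbb EP_2(\Xi_1)\ge t_2^2/2\ge\sigma^4/8$. Finally, expanding the fourth moment of the sum gives
$$\mathbb EP_2(\Xi)=\frac1r\mathbb EP_2(\Xi_1)+\Big(1-\frac1r\Big)\frac kd\,\sigma^4,$$
and $k/d\le3/n\le3/r$. ∎

## Appendix D. Proof of Theorem 3.4

**(i)** We must minimize $X\mapsto\mathbb E\|X-\Sigma\|_*$. This function is convex and invariant under orthogonal conjugation. Averaging over conjugations shows that replacing $X$ by $(\operatorname{tr}X/n)I_n$ cannot increase it. Among scalar matrices $tI_n$, the minimizers are those for which $t$ is a median of the expected eigenvalue distribution. All such $t$ are nonnegative.

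Fix a median $t$, positive if possible, and let $X$ be any minimizer. The midpoint of $X$ and $tI_n$ is also a minimizer, so
$$\|(X-A)+(tI_n-A)\|_*=\|X-A\|_*+\|tI_n-A\|_*$$
almost surely for $A=\Sigma$. By continuity, this holds on the support of $\Sigma$. The support contains $A=a\boldsymbol u\boldsymbol u^\top$ for every $a>0$ and every unit vector $\boldsymbol u$.

For such $A$, let $O$ be a polar factor of the sum. Both summands $Q$ satisfy $\langle O,Q\rangle=\|Q\|_*$, which implies $O^\top Q=|Q|:=(Q^\top Q)^{1/2}$.

Suppose $t>0$. For $a<t$, the second summand forces $O=I_n$, so $X-a\boldsymbol u\boldsymbol u^\top$ is symmetric and positive semidefinite. For $a>t$, it forces $O=I_n-2\boldsymbol u\boldsymbol u^\top$, so $\boldsymbol u^\top X\boldsymbol u\le a$. Letting $a\to t$ from both sides gives $\boldsymbol u^\top X\boldsymbol u=t$ for all $\boldsymbol u$. Hence $X=tI_n$.

Otherwise $0$ is the only median, and averaging gives $\operatorname{tr}X=0$. The second summand forces $O\boldsymbol u=-\boldsymbol u$, so $\boldsymbol u^\top|X-A|=-\boldsymbol u^\top(X-A)$. Letting $a\to0$ gives $X=-|X|$, and hence $X=0$.

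In both cases the minimizer is unique, and so is the median.

**(ii)** Let $H=\lfloor n/(4b)\rfloor$. The terms of $\Sigma$ with $j<H$ have total rank at most $n/4$. The rest form a positive semidefinite matrix of expected trace at most $n\beta^H$. By Weyl's inequality, the expected fraction of eigenvalues of $\Sigma$ that are at least $t>0$ is at most $1/4+\beta^H/t$. If $\mu_{n,b}>0$, taking $t=\mu_{n,b}$ proves the bound. If $\beta=0$ and $b\le n/2$, at least half the eigenvalues vanish, so $0$ is the median.

**(iii)** Apply Lemmas A.1 and A.2 in the space of symmetric matrices, with noise $\boldsymbol x\boldsymbol x^\top-I_n$ and $F(X)=\operatorname{tr}\operatorname{sign}(X)$. The Gaussian $N$ has density proportional to $e^{-\operatorname{tr}N^2/4}$, and $\mathbb EN^2=(n+1)I_n$.

Put $\ell=\mathbb E[F(N)\operatorname{tr}N]$. The derivative of $t\mapsto\bar F(tI_n)$ at $0$ is $\ell/2$. It is positive because the expected eigenvalue density of $N$ is positive at $0$. The third cumulant of $\boldsymbol x^\top A\boldsymbol x$ is $8\operatorname{tr}A^3$, so differentiating the Gaussian density gives
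$$\mathcal K\bar F(0)=\mathbb E\big[F(N)\big(\operatorname{tr}N^3-3(n+1)\operatorname{tr}N\big)\big].$$

The eigenvalues of $N$ have density $\varrho\propto e^{-\sum_i\lambda_i^2/4}\prod_{i<j}|\lambda_i-\lambda_j|$, and
$$\sum_i\partial_i(\lambda_i^2\varrho)=\Big((n+1)\sum_i\lambda_i-\tfrac12\sum_i\lambda_i^3\Big)\varrho .$$
This integrates to zero over each orthant, and $F$ is constant on each orthant. Hence $\mathbb E[F(N)\operatorname{tr}N^3]=2(n+1)\ell$, and $\mathcal K\bar F(0)=-(n+1)\ell$.

For $t=\mathcal O(b^{-1/2})$, Lemma A.1 now gives
$$\mathbb E\operatorname{tr}\operatorname{sign}\big(\Sigma-(1-\theta t)I_n\big)=\ell\Big(\frac t2-\frac{\gamma(n+1)}{6\sqrt b}\Big)+\mathcal O(\delta_b).$$
The left side is monotone in $t$, so it changes sign at $t=\gamma(n+1)/(3\sqrt b)+\mathcal O(\delta_b)$. Multiplying by $\theta$ proves (iii).

**(iv)** We use the theorem of Marchenko and Pastur (1967), in the form given by Silverstein and Bai (1995). If $\Sigma$ is truncated to $j<H$ and $n/b\to y$, its eigenvalue distribution converges to a law $\nu$. The Cauchy transform $g(z)=\int(z-t)^{-1}\nu(dt)$ satisfies
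$$z=\frac1g+\sum_j\frac{w_j}{1-yw_jg}\qquad(\operatorname{Im}z>0),$$
with the sum taken over $j<H$. The omitted part is positive semidefinite with expected trace at most $n\beta^H$. It therefore moves the expected eigenvalue distribution by at most $\beta^H$ in Wasserstein distance. Letting $H\to\infty$ gives convergence and the same equation for the full sum. Limit points of medians are medians of the limit.

Let $\hat\nu$ be the image of the limit law under $t\mapsto(t-1)/\sqrt{yS_2}$, and from now on let $g$ be its Cauchy transform. Put $e_j=\sqrt y\,v_j$, $e=e_0$ and $\kappa=\sum_jv_j^2e_j\le e$. The equation becomes
$$z=\frac1g+R(g),\qquad R(g):=\sum_j\frac{v_j^2g}{1-e_jg}.\tag{9}$$
By (1), $e^2\asymp\chi y$. We may assume that $e$ is below a small absolute constant. Otherwise the claim is trivial, since the medians of the original law lie in $[0,2]$.

Taking imaginary parts in (9) gives $\sum_jv_j^2|1-e_jg|^{-2}<|g|^{-2}$. Thus $|g|<1+e|g|$, and so $|g|\le2$. On this disc, $R(g)=g+\kappa g^2+\mathcal O(e^2)$. For $|z|\le2e$, equation (9) gives $1+g^2=\mathcal O(e)$. Since $\operatorname{Im}g<0$, we conclude that $g=-i+\mathcal O(e)$.

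On the upper half-plane, with principal logarithms,
$$\int\log(z-t)\,\hat\nu(dt)=zg-1-\log g-\int_0^gR(u)\,du .$$
Indeed, both sides have derivative $g$ by (9), and both equal $\log z+o(1)$ as $z\to i\infty$. The function $-\log g-g^2/2$ is stationary at $g=-i$, where its imaginary part is $\pi/2$. Take imaginary parts and let $z$ descend vertically to $x\in[-e,e]$. We obtain
$$\hat\nu((x,\infty))+\tfrac12\hat\nu(\{x\})=\frac12-\frac1\pi\Big(x+\frac\kappa3\Big)+\mathcal O(e^2).$$
Every median of $\hat\nu$ is therefore $-\kappa/3+\mathcal O(e^2)$. Since $\kappa\sqrt{yS_2}=\chi y$ and $e^2\sqrt{yS_2}=\mathcal O((\chi y)^{3/2})$, undoing the scaling proves (iv). ∎
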